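# Markov Fields as Limits of Gibbs Measures in the Topology of Information: Dominated Laws and Weakly Chordal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the closure of the strictly positive pairwise Gibbs measures on a finite graph in Hellwig's topology of information, imposed for every set of observed sites. The state spaces are Polish and carry nonatomic reference measures of full support. We show that a probability measure with a density with respect to some product measure lies in this closure if and only if it is globally Markov. This is a form of the Hammersley–Clifford theorem that needs no positivity, and it is false for both the weak-* and the total variation topology. On weakly chordal graphs, we prove the same equivalence for all probability measures, including singular ones. On these graphs, every Markov measure is also a limit of finitely supported Markov measures.

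## 1. Introduction

Let $G=(V,E)$ be a finite graph with a Polish space $\mathbf X_i$ at each site $i$, and let $\mathbf X$ be the product of these spaces. A probability measure on $\mathbf X$ can respect the graph in two ways. It is *Markov* if two sets of sites are conditionally independent given any set that separates them. It is *Gibbs* if it has a positive density that is a product of local factors. In this paper, the factors are attached to sites and edges only.

Gibbs measures are Markov. The Hammersley–Clifford theorem gives a converse for positive densities, with factors on cliques, but it fails once zeros are allowed. One may hope that it survives in the limit: are the Markov measures exactly the limits of Gibbs measures? The usual topologies give a negative answer. Weak-* limits need not be Markov, and some Markov densities are not limits in total variation (Sections 3.1 and 5).

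The topology of information lies between these two. Think of site $i$ as a decision maker who observes the $i$-th coordinate, and of $S\subset V$ as a coalition that pools its observations. We ask that, for every coalition, the joint law of its observation and its posterior belief converge. Barbie and Gupta (2014) proved that conditional independence passes to such limits. Our question is whether conditional independence is the *only* trace that factorization leaves in the limit.

An approximating measure can store auxiliary data in the fine structure of the coordinates, and the edge factors can use these data to enforce nonlocal constraints. The difficulty is that, in the limit, the data must give no coalition any additional information.

Assume that each $\mathbf X_i$ carries a nonatomic reference measure of full support. We prove two results (Theorem 4.6):

1. On every finite graph, a measure dominated by a product measure is a limit of Gibbs measures if and only if it is Markov. Domination is the absolute continuity condition of Milgrom and Weber (1985).
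2. If neither $G$ nor its complement has an induced cycle of length at least five, the same holds without domination.

We do not determine whether the condition on the graph in the second result is necessary.

### 1.1. Previous Work

The factorization of positive Markov densities is due to Hammersley and Clifford (1971), and Moussouris (1974) showed that positivity cannot be dropped. On chordal graphs, every Markov density factorizes over the cliques (Lauritzen, 1996). For fixed finite state spaces, Geiger et al. (2006) identified the limits of factorizing distributions with the nonnegative part of a toric variety. Already on the four-cycle, these limits satisfy equations that conditional independence does not imply. Later extensions of the theorem, such as that of Kahle and Sullivant (2024), replace positivity by other conditions on the support. We impose no condition on the support and change the notion of limit.

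The topology of information was introduced by Hellwig (1996). Backhoff-Veraguas et al. (2020) identified it with several other topologies on laws of discrete-time processes. Closedness of conditional independence was proved in this topology by Barbie and Gupta (2014), in total variation by Lauritzen (2024), and in the weak-* topology under regularity assumptions by Boeken et al. (2026). To our knowledge, the converse approximation problem has not been treated in this literature.

Our proofs borrow from several sources.

- Lemma 4.1 is related to the conformal hypergraph covers of Hodkinson and Otto (2003), to groups whose relations are closed under deletion of generators (Auinger et al., 2022), and to the randomization of group products by Kilian (1988).
- Lemma 4.3 uses a classical analogue of the embezzling states of van Dam and Hayden (2003).
- Lemma E.2 is a relative version of the counting argument behind the common covering theorem of Leighton (1982) and the periodic approximation of free group actions (Bowen, 2003; Kechris, 2012).

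### 1.2. Outline of the Paper

Section 2 collects the known results that we use. Section 3 gives a motivating example and defines the topology. Section 4 states the auxiliary results and proves the main theorem. Section 5 compares it with the other topologies, and Section 6 concludes. The longer proofs are in the appendices.

### 1.3. Notation

We write $\wp(\mathbf Y)$ for the Borel probability measures on a Polish space $\mathbf Y$, and $\wp_w(\mathbf Y)$ when this set carries the weak-* topology. The bounded continuous functions form $C_b(\mathbf Y)$, and $\mu(f)=\int f\,d\mu$. For $S\subset V$, put $\mathbf X_S=\prod_{i\in S}\mathbf X_i$ and let $X_S$ be the coordinate projection.

Two sets of sites are *separated* if they are disjoint and no edge joins them. The boundary $\partial T$ consists of the sites outside $T$ with a neighbor in $T$. A *block* is a nonempty connected set of sites, and $\mathcal T$ is the set of blocks.

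Probability spaces are standard and may have atoms. Maps and $\sigma$-algebras on them are taken modulo null sets.

## 2. Preliminaries

For $\mu\in\wp(\mathbf A\times\mathbf B)$, let $\psi(\mu)$ be the law of $(a,\mu(\cdot|a))$ on $\mathbf A\times\wp_w(\mathbf B)$.

**Lemma 2.1** (Barbie and Gupta, 2014, Theorem 4.5). *Let $\mathbf A,\mathbf B,\mathbf C$ be Polish spaces. Let $\mu_k\in\wp(\mathbf A\times\mathbf B)$ and $\nu_k\in\wp(\mathbf A\times\mathbf C)$ have the same marginal on $\mathbf A$. If $\psi(\mu_k)\to\psi(\mu)$ and $\nu_k\to\nu$ weakly, then*
$$\mu_k(db|a)\,\nu_k(da,dc)\to\mu(db|a)\,\nu(da,dc)\quad\text{weakly}.$$

**Lemma 2.2** (Rokhlin, 1952). *If the conditional measures of a standard probability space over a factor are almost all nonatomic, then the space is isomorphic, over that factor, to the product of the factor with the Lebesgue interval $[0,1]$.*

### 2.1. Markov and Gibbs Measures

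A measure $\mu\in\wp(\mathbf X)$ is *Markov* if $X_A$ and $X_B$ are conditionally independent given $X_S$ for every partition $V=A\sqcup B\sqcup S$ with $A$ and $B$ separated. This is equivalent to the global Markov property.

For a Markov measure, the conditional law of $X_T$ given $X_{V\setminus T}$ depends only on $X_{\partial T}$. If $T_1,\dots,T_r$ are the components of $V\setminus S$, then $X_{T_1},\dots,X_{T_r}$ are independent given $X_S$. Hence, as operators on $L^2(\mu)$,
$$\mathbb E[\,\cdot\,|X_S]=\mathbb E[\,\cdot\,|X_{V\setminus T_1}]\cdots\mathbb E[\,\cdot\,|X_{V\setminus T_r}].\tag{1}$$

**Standing assumption.** Each $\mathbf X_i$ carries a nonatomic probability measure $\lambda_i$ of full support, and $\lambda=\bigotimes_i\lambda_i$.

A *Gibbs measure* is a probability measure whose density with respect to $\lambda$ has the form
$$\prod_{i\in V}a_i(x_i)\prod_{ij\in E}b_{ij}(x_i,x_j),\tag{2}$$
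where every factor is continuous, bounded, and bounded away from zero. Any measure with a density of the form (2) with respect to a product measure is Markov, even if the factors are only nonnegative and measurable.

A measure is *dominated* if it is absolutely continuous with respect to some product of probability measures, not necessarily $\lambda$. In particular, discrete measures are dominated.

### 2.2. Weakly Chordal Graphs

A *hole* is an induced cycle of length at least five. A graph is *weakly chordal* if neither it nor its complement has a hole. Examples include chordal graphs, their complements, complete multipartite graphs and ladders.

Two nonadjacent vertices form a *two-pair* if every induced path between them has exactly two edges. In that case, every path between them meets their common neighborhood.

**Lemma 2.3** (Hayward et al., 1989; Spinrad and Sritharan, 1995). *A weakly chordal graph that is not complete has a two-pair. Joining a two-pair by an edge leaves the graph weakly chordal.*

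## 3. The Topology of Information on a Graph

### 3.1. Motivation

The following is a continuous version of a four-cycle example in Geiger et al. (2006).

**Example 1.** Let $G$ be the cycle $1,2,3,4$, and let $\mathbf X_i=[0,1]$ with Lebesgue measure. Let $s_i$ be the first binary digit of $x_i$, and let $\mu$ be uniform on the set
$$s_1=s_2=s_3+s_4 \pmod 2 .$$
Each of the pairs $(s_1,s_3)$ and $(s_2,s_4)$ determines the other, and the coordinates are independent given the digits. Thus $\mu$ is Markov.

Choose independent uniform points $x_i^0\in[0,\frac12)$ and $x_i^1\in[\frac12,1)$. For a density $p$, write $p_s=p(x_1^{s_1},\dots,x_4^{s_4})$. Every density of the form (2) satisfies
$$p_{0000}\,p_{0011}\,p_{1101}\,p_{1110}=p_{0001}\,p_{0010}\,p_{1100}\,p_{1111},\tag{3}$$
because the same factors occur on both sides. If Gibbs measures converged to $\mu$ in total variation, a subsequence of their densities would converge almost everywhere, and (3) would give $4^4=0$. So $\mu$ is not such a limit. $\square$

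### 3.2. Topology of Information for All Sets of Sites

**Definition 1.** For $S\subset V$, let $\psi_S$ be the map $\psi$ for $\mathbf A=\mathbf X_S$ and $\mathbf B=\mathbf X_{V\setminus S}$. We write $\wp_I(\mathbf X)$ for $\wp(\mathbf X)$ with the coarsest topology that makes every $\psi_S$ weak-* continuous.

This topology is metrizable. The case $S=V$ shows that it is at least as fine as the weak-* topology.

**Lemma 3.1.** *The Markov measures form a closed subset of $\wp_I(\mathbf X)$.*

*Proof.* Let Markov measures $\mu_k$ converge to $\mu$, and let $V=A\sqcup B\sqcup S$ with $A,B$ separated. Taking the $\mathbf X_B$-marginal of a posterior is continuous. So Lemma 2.1 applies to the marginals of $\mu_k$ on $\mathbf X_S\times\mathbf X_B$ and $\mathbf X_S\times\mathbf X_A$. Their conditionally independent product is $\mu_k$. By uniqueness of weak limits, the corresponding product for $\mu$ is $\mu$. $\square$

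For $f\in C_b(\mathbf X)$, define
$$Q_S^f(\mu)=\int\mathbb E_\mu[f|X_S]^2\,d\mu=\max_h\int\big(2f\,h(X_S)-h(X_S)^2\big)\,d\mu,\tag{4}$$
where $h$ ranges over Borel functions with $|h|\le\|f\|_\infty$. This number measures how well the coalition $S$ can predict $f$. The second expression shows that $Q_S^f$ is continuous in total variation.

**Lemma 3.2.** *There is a countable set $\mathcal F_0\subset C_b(\mathbf X)$ with the following property. If*
$$\nu_k(f)\to\mu(f)\quad\text{and}\quad\limsup_kQ_S^f(\nu_k)\le Q_S^f(\mu)\qquad\text{for all } f\in\mathcal F_0,\ S\subset V,$$
*then $\nu_k\to\mu$ in $\wp_I(\mathbf X)$.*

*Proof.* See Appendix A. $\square$

## 4. Limits of Gibbs Measures in Topology of Information

We describe what a coalition does not know by transformations that it cannot detect. We first show that a finite model of such transformations produces Gibbs measures. We then construct finite models in the two cases of the main theorem.

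### 4.1. Auxiliary Results

**Definition 2.** A *system* consists of a probability space $(\Omega,m)$, a measurable map $x=(x_i):\Omega\to\mathbf X$ with finite range, and a finite group $\Gamma_T$ of automorphisms of $(\Omega,m)$ for every block $T$, such that:

- (a) $x_i\circ\gamma=x_i$ whenever $\gamma\in\Gamma_T$ and $i\notin T$;
- (b) the elements of $\Gamma_T$ commute with those of $\Gamma_{T'}$ whenever $T$ and $T'$ are separated.

The system is *finite* if $\Omega$ is finite.

Let $P_T$ be the operator on $L^2(m)$ that averages over $\Gamma_T$. Let $P^S$ be the product of the $P_T$ over the components $T$ of $V\setminus S$. The *profile* of the system consists of the law of $x$ and the numbers $\|P^Sf(x)\|_2$, for $S\subset V$ and $f\in C_b(\mathbf X)$.

**Definition 3.** A class of systems *approximates* $\mu$ if, for every finite $\mathcal F\subset C_b(\mathbf X)$ and every $\varepsilon>0$, it has a member with
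$$|\mathbb Ef(x)-\mu(f)|<\varepsilon,\qquad\|P^Sf(x)\|_2^2<Q_S^f(\mu)+\varepsilon\qquad(f\in\mathcal F,\ S\subset V).\tag{5}$$

The first lemma supplies the auxiliary data described in the introduction.

**Lemma 4.1.** *Let $G$ be connected and let a finite system be given. There are finite sets $\mathbf Y_i$, a random vector $y\in\prod_i\mathbf Y_i$, and maps $\pi_i:\mathbf Y_i\to\mathbf X_i$ such that:*

1. *the probability mass function of $y$ has the form (2), with nonnegative factors;*
2. *$\pi(y)=(\pi_i(y_i))_i$ has the law of $x$;*
3. *$\|\mathbb E[f(\pi(y))|y_S]\|_2\le\|P^Sf(x)\|_2$ for all $S\subset V$ and $f\in C_b(\mathbf X)$.*

*Proof.* See Appendix B. $\square$

**Corollary 4.2.** *Let $G$ be connected. If finite systems approximate $\mu$, then $\mu$ is a limit in $\wp_I(\mathbf X)$ of Gibbs measures, and also of finitely supported Markov measures.*

*Proof.* Take a finite system satisfying (5), and take $y$ from Lemma 4.1. Fix $\eta>0$. By the standing assumption, for each $i$ there are disjoint Borel sets $W_{i,z}$, $z\in\mathbf Y_i$, of positive $\lambda_i$-measure, with $W_{i,z}$ contained in the $\eta$-ball around $\pi_i(z)$.

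Given $y$, draw the $X_i$ independently from $\lambda_i(\cdot|W_{i,y_i})$, and let $\nu$ be the law of $X$. Then
$$\mathbb E[f(\pi(y))|X_S]=\mathbb E[f(\pi(y))|y_S].$$
Moreover, $f(X)-f(\pi(y))\to0$ uniformly as $\eta\to0$. For small $\eta$, therefore,
$$|\nu(f)-\mu(f)|<\varepsilon,\qquad Q_S^f(\nu)<Q_S^f(\mu)+\varepsilon\qquad(f\in\mathcal F,\ S\subset V).\tag{6}$$

The density of $\nu$ has the form (2) with bounded nonnegative Borel factors. Approximate each factor in $L^1(\lambda)$ by a uniformly bounded sequence of continuous functions, each bounded away from zero. After normalization, the products define Gibbs measures that converge to $\nu$ in total variation. By (4), some Gibbs measure satisfies (6).

Let $\mathcal F$ increase to $\mathcal F_0$, let $\varepsilon\to0$, and apply Lemma 3.2. For the second assertion, replace each $W_{i,z}$ by one of its points and omit the smoothing. $\square$

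**Lemma 4.3.** *On any finite graph, finite systems approximate every dominated Markov measure.*

*Proof.* See Appendix C. $\square$

For singular measures, we pass through an infinite system. For $Y\subset\mathcal T$, let $\Gamma(Y)$ be the group generated by the $\Gamma_T$ with $T\in Y$, and let $\mathcal I(Y)$ be its invariant $\sigma$-algebra. Two sets of blocks are *apart* if every member of one is separated from every member of the other. A system is *split* if $\mathcal I(Y)$ and $\mathcal I(Y')$ together generate the whole $\sigma$-algebra whenever $Y$ and $Y'$ are apart.

**Lemma 4.4.** *On any finite graph, split systems approximate every Markov measure.*

*Proof.* See Appendix D. $\square$

**Lemma 4.5.** *If $G$ is weakly chordal, every split system has the same profile as some finite system.*

*Proof.* See Appendix E. $\square$

### 4.2. Main Result

**Theorem 4.6.** *Let $G$ be a finite graph whose Polish state spaces carry nonatomic reference probability measures of full support. Let $\mu\in\wp(\mathbf X)$, and assume that $\mu$ is dominated or that $G$ is weakly chordal. The following are equivalent:*

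1. *$\mu$ is Markov.*
2. *$\mu$ is a limit in $\wp_I(\mathbf X)$ of Gibbs measures.*
3. *$\mu$ is a limit in $\wp_I(\mathbf X)$ of finitely supported Markov measures.*

*Proof.* Each of statements 2 and 3 implies statement 1, by Lemma 3.1.

Let $\mu$ be Markov, and suppose first that $G$ is connected. Finite systems approximate $\mu$. This follows from Lemma 4.3 if $\mu$ is dominated, and from Lemmas 4.4 and 4.5 if $G$ is weakly chordal. Corollary 4.2 gives statements 2 and 3.

For general $G$, the measure $\mu$ is the product of its marginals on the components of $G$. Each marginal is Markov and satisfies the hypothesis. Products of convergent sequences converge in $\wp_I(\mathbf X)$, since posteriors multiply and forming product measures is weak-* continuous. We may therefore take products of the approximating measures. $\square$

The theorem has content even when the Markov property is vacuous. Taking $G$ complete shows that interactions among three or more sites can be removed in the limit.

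**Corollary 4.7.** *Under the standing assumption, every probability measure on $\mathbf X$ is a limit in $\wp_I(\mathbf X)$ of measures with densities $\exp\big(\sum_{i,j}\phi_{ij}(x_i,x_j)\big)$, where the $\phi_{ij}$ are bounded and continuous.*

### 4.3. Revisiting Example 1

For this example, small auxiliary data can be written down, in the style of Ruzsa and Szemerédi (1978). Let $\Sigma$ be the set of the four admissible digit strings, and let $(e_\sigma)$ be the standard basis of $\mathbb F_3^\Sigma$. Let $X$ have law $\mu$ and digit string $s$. Choose $g\in\mathbb F_3^\Sigma$ uniformly and independently, and put
$$h_1=h_2=g,\qquad h_3=g+e_s,\qquad h_4=g+2e_s .$$

On the edge $12$, require $(s_1,h_1)=(s_2,h_2)$. On each edge $(i,j)=(2,3),(3,4),(4,1)$, require that $h_j-h_i=e_\sigma$ for some $\sigma\in\Sigma$ with $\sigma_i=s_i$ and $\sigma_j=s_j$. The three differences sum to zero, and three basis vectors sum to zero over $\mathbb F_3$ only if they coincide. Thus $(s_i,h_i)_i$ is uniform on the solutions of these edge constraints.

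If $S$ is a singleton or $\{1,2\}$, then $h_S$ is independent of $X$. For every other nonempty $S$, the digits $s_S$ already determine $s$. In both cases, $h_S$ is independent of $X$ given $X_S$.

Now overwrite the $k$-th base-$81$ digit of $2X_i-s_i$ by $h_i$. The resulting laws have densities of the form (2) with nonnegative factors, and they converge to $\mu$ in $\wp_I(\mathbf X)$ by Lemma 3.2. Smoothing the factors makes them Gibbs. Hence the identity (3) is lost in the limit, although conditional independence is kept.

## 5. Relation to Other Topologies on Measure Spaces

### 5.1. Relation to the Weak-* Topology

**Theorem 5.1.** *Under the standing assumption, if $G$ is connected, the Gibbs measures are dense in $\wp_w(\mathbf X)$.*

*Proof.* A finitely supported measure is the law of $x$ in a finite system with trivial groups. The construction in Corollary 4.2 approximates this law weakly by Gibbs measures. Finitely supported measures are dense. $\square$

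### 5.2. Relation to the Total Variation Topology

By (4) and Lemma 3.2, convergence in total variation implies convergence in $\wp_I(\mathbf X)$. For the four-cycle with $\mathbf X_i=[0,1]$, let $\mathbf G$ denote the set of Gibbs measures. Example 1 and Theorems 4.6 and 5.1 give
$$\overline{\mathbf G}^{\,TV}\ \subsetneq\ \overline{\mathbf G}^{\,I}=\{\text{Markov measures}\}\ \subsetneq\ \overline{\mathbf G}^{\,w}=\wp(\mathbf X).$$

On finite state spaces the three topologies coincide, and (3) applies to all limits of factorizing laws. Some assumption on the state spaces is therefore needed in Theorem 4.6.

### 5.3. Discussion

Our results do not cover singular measures on graphs that are not weakly chordal. Weak chordality is used only in Lemma 4.5, where it supplies two-pairs. The smallest remaining graph is the five-cycle.

**Open Problem 1.** Does every graph that is not weakly chordal carry a Markov measure on $[0,1]^V$ that is not a limit of Gibbs measures in $\wp_I([0,1]^V)$? By Theorem 4.6, such a measure could not be a limit of dominated Markov measures either.

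## 6. Conclusion

We studied limits of Gibbs measures in the topology of information, on state spaces with nonatomic reference measures of full support. For dominated measures on any finite graph, and for all measures on weakly chordal graphs, these limits are exactly the Markov measures.

In these cases, the preservation theorem of Barbie and Gupta (2014) accounts for every constraint on the limit. An inequality between functionals that are continuous in the topology of information holds for all such Markov measures as soon as it holds for positive continuous pairwise densities.

## Appendix A. Proof of Lemma 3.2

For each $U\subset V$, choose functions $f_{U,1},f_{U,2},\dots\in C_b(\mathbf X_U)$ such that $\zeta\mapsto(\zeta(f_{U,j}))_j$ embeds $\wp_w(\mathbf X_U)$ homeomorphically into $\mathbb R^{\mathbb N}$. Let $\mathcal F_0$ consist of all these functions. The case $U=V$ shows that $\nu_k\to\mu$ weakly.

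Fix $S$ and write $f_j=f_{V\setminus S,j}$. For $h_j\in C_b(\mathbf X_S)$,
$$\big\|\mathbb E_{\nu_k}[f_j|X_S]-h_j\big\|^2_{L^2(\nu_k)}=Q_S^{f_j}(\nu_k)-\nu_k(2f_jh_j-h_j^2).$$
The limit superior is at most $\|\mathbb E_\mu[f_j|X_S]-h_j\|^2_{L^2(\mu)}$, which can be made arbitrarily small by the choice of $h_j$.

For fixed $J$, the law of $(X_S,h_1(X_S),\dots,h_J(X_S))$ under $\nu_k$ converges to its law under $\mu$. By the approximation theorem for weak convergence (Billingsley, 1999, Theorem 3.2), the law of
$$\big(X_S,(\mathbb E_{\nu_k}[f_j|X_S])_{j\le J}\big)$$
converges to the corresponding law for $\mu$. Since $J$ is arbitrary, we obtain convergence on $\mathbf X_S\times\mathbb R^{\mathbb N}$. All these laws are carried by the embedded copy of $\mathbf X_S\times\wp_w(\mathbf X_{V\setminus S})$. Hence $\psi_S(\nu_k)\to\psi_S(\mu)$. $\square$

## Appendix B. Proof of Lemma 4.1

For $U\subsetneq V$, let $\Lambda_U$ be the finite permutation group generated by the $\Gamma_T$ with $T\subset U$. If $U$ and $U'$ are separated, then $\Lambda_U$ and $\Lambda_{U'}$ commute.

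Choose independently a uniform element $g_T\in\Lambda_T$ for every block $T\neq V$, and a point $g_V=\omega\in\Omega$ with law $m$. For any other $U\subset V$, let $g_U$ be the product of the $g_T$ over the components $T$ of $U$, with $g_\emptyset=1$. For $i\in U$, put
$$d_{U,i}=g_{U\setminus i}^{-1}\,g_U .$$
This is an element of $\Lambda_U$ if $U\ne V$, and a point of $\Omega$ if $U=V$. By commutation,
$$d_{U,i}=d_{T,i},\qquad\text{where $T$ is the component of $U$ containing }i.\tag{7}$$
Define $y_i=(d_{T,i})_{T\in\mathcal T,\,T\ni i}$, with values in
$$\mathbf Y_i=\Omega\times\prod_{T\in\mathcal T,\ i\in T\ne V}\Lambda_T .$$

**Part 1.** For each edge $ij$, the pair $(y_i,y_j)$ satisfies
$$d_{T\setminus i,j}\;d_{T,i}=d_{T\setminus j,i}\;d_{T,j}\qquad\text{for all blocks }T\supset\{i,j\},\tag{8}$$
because both sides equal $g_{T\setminus\{i,j\}}^{-1}g_T$. By (7), this condition involves only $y_i$ and $y_j$.

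Conversely, let $y\in\prod_i\mathbf Y_i$ satisfy (8) on every edge, and define $d_{U,i}$ by (7). By induction on $|U|$, we construct $g_U$, multiplicative over components, such that
$$g_U=g_{U\setminus i}\,d_{U,i}\qquad\text{for all }i\in U.$$
If $U$ is disconnected, take the product over its components and use commutation. If $U$ is a block and $ij$ is an edge inside it, then
$$g_{U\setminus i}d_{U,i}=g_{U\setminus\{i,j\}}d_{U\setminus i,j}d_{U,i}=g_{U\setminus\{i,j\}}d_{U\setminus j,i}d_{U,j}=g_{U\setminus j}d_{U,j}.$$
Since $U$ is connected, $g_{U\setminus i}d_{U,i}$ does not depend on $i$. It defines $g_U$, and no other choice is possible.

Thus the families $(g_T)_{T\in\mathcal T}$ correspond bijectively to the solutions of (8). Fix a site $i_0$. The probability of a solution is a constant times $m(\omega)=m(d_{V,i_0})$. So the mass function of $y$ is a function of $y_{i_0}$ times the indicators of the edge constraints.

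**Part 2.** The group $\Lambda_{V\setminus i}$ leaves $x_i$ invariant. Hence $\pi_i(y_i):=x_i(d_{V,i})$ equals $x_i(\omega)$.

**Part 3.** Fix a block $T_0$ and $\gamma\in\Gamma_{T_0}$. Replace $g_T$ by $\gamma g_T$ for every block $T\supset T_0$, including $V$. This preserves the joint law of $(g_T)$.

For any $U\subset V$, the replacement multiplies $g_U$ on the left by $\gamma$ if $T_0\subset U$, and leaves it unchanged otherwise. Indeed, the connected set $T_0$ lies in $U$ exactly when it lies in one component of $U$.

If $i\notin T_0$, then $T_0\subset T$ is equivalent to $T_0\subset T\setminus i$, so every $d_{T,i}$ is unchanged. Therefore $(y_S,\gamma\omega)$ and $(y_S,\omega)$ have the same law whenever $T_0\cap S=\emptyset$. Averaging over the groups of the components of $V\setminus S$ gives
$$\mathbb E[\phi(\omega)|y_S]=\mathbb E[(P^S\phi)(\omega)|y_S]$$
for every function $\phi$ on $\Omega$. Take $\phi=f\circ x$, and use the fact that conditional expectation contracts $L^2$. $\square$

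## Appendix C. Proof of Lemma 4.3

We first replace $\mu$ by a Markov measure on a finite product. We then add variables that allow its configurations to be permuted without changing their masses.

**Step 1.** Let $\mu$ have density $p$ with respect to $\kappa=\bigotimes_i\kappa_i$. Draw independent samples $\xi_{i,1},\dots,\xi_{i,N}$ from each $\kappa_i$. For $j\in\{1,\dots,N\}^V$, put $\xi_j=(\xi_{i,j_i})_i$, which has law $\kappa$.

For $F\in L^1(\kappa)$, let $F_S$ be its integral over the coordinates outside $S$, and put
$$F_{S,N}(j_S)=N^{-|V\setminus S|}\sum_{j_{V\setminus S}}F(\xi_j).$$
Then
$$\mathbb E\big|F_{S,N}(j_S)-F_S(\xi_{j_S})\big|\to0,\tag{9}$$
and the left side does not depend on $j_S$. Indeed, for bounded $F$ the conditional variance given $\xi_{j_S}$ is $O(1/N)$, since two terms are conditionally independent unless they share a sample outside $S$. Truncation gives the general case.

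In particular, $Z_N=N^{-|V|}\sum_jp(\xi_j)\to1$ in probability. When $Z_N>0$, let $\rho_N$ be the probability measure proportional to $p(\xi_j)$.

The measure $\rho_N$ is almost surely Markov. For each partition $V=A\sqcup B\sqcup S$ with $A,B$ separated, $p$ is $\kappa$-almost everywhere a function of $x_{A\cup S}$ times a function of $x_{B\cup S}$. Almost surely, this holds at every $\xi_j$.

By (9), $\mathbb E_{\rho_N}f(\xi_j)\to\mu(f)$ in probability. The function $\Theta(a,b)=a^2/b$, with $\Theta(0,0)=0$, is Lipschitz on the cone $\{b\ge0,\ |a|\le\|f\|_\infty b\}$. Hence (9), applied to $pf$, to $p$, and then to $\Theta((pf)_S,p_S)$, gives
$$\big\|\mathbb E_{\rho_N}[f(\xi_j)|j_S]\big\|_2^2=\frac1{Z_NN^{|S|}}\sum_{j_S}\Theta\big((pf)_{S,N}(j_S),\,p_{S,N}(j_S)\big)\longrightarrow\int\Theta\big((pf)_S,p_S\big)\,d\kappa=Q_S^f(\mu)$$
in probability. Fix $N$ and a sample for which $\rho=\rho_N$ is Markov and all these errors, for $f\in\mathcal F$ and $S\subset V$, are less than $\varepsilon/2$. Let $J$ be the support of $\rho$.

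**Step 2.** The finite set $R=\{\rho(j)/\rho(j'):j,j'\in J\}$ generates a free abelian multiplicative group of finite rank. For any $\delta>0$, a large box $D$ in this group satisfies $sR\subset D$ for all but a proportion $\delta$ of its elements $s$.

Let $\mathbf U$ be a finite probability space that has, for each $s\in D$, exactly $\lceil L/s\rceil$ points of mass $cs$, where $c$ is a normalizing constant. Call $s$ the *level* of these points. As $L\to\infty$, the level of a random point becomes uniform on $D$.

Give $\Omega=J\times\mathbf U^{\mathcal T}$ the product measure, and put $x(j,u)=\xi_j$. Let $\Gamma_T$ be the group of all mass-preserving permutations of $\Omega$ that change only $(j_T,u_T)$, with the new value depending only on $(j_T,u_T,j_{\partial T})$. Conditions (a) and (b) hold.

We have $\rho(j)=\rho(j_{V\setminus T})\rho(j_T|j_{\partial T})$. So two points of equal mass that differ only in $(j_T,u_T)$ lie in the same $\Gamma_T$-orbit: exchange these two values whenever $j_{\partial T}$ has the given value.

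Suppose that $u_T$ has level $s$ with $sR\subset D$. Above each $j'\in J$ that agrees with $j$ outside $T$, the orbit of $(j,u)$ then contains exactly
$$\left\lceil\frac{L\,\rho(j')}{s\,\rho(j)}\right\rceil$$
points. As $L\to\infty$, these numbers become proportional to $\rho(j')$. Letting first $L\to\infty$ and then $\delta\to0$, we obtain
$$\big\|P_T\phi-\mathbb E_\rho[\phi|j_{V\setminus T}]\big\|_2\to0$$
for every function $\phi$ of $j$. The $P_T$ are contractions, so (1) gives $\|P^S\phi-\mathbb E_\rho[\phi|j_S]\|_2\to0$. Together with Step 1, this yields (5). $\square$

## Appendix D. Proof of Lemma 4.4

Let $\Omega=\mathbf X\times[0,1]^{\mathcal T}$ carry the product of $\mu$ and Lebesgue measure, with coordinates $X_i$ and $U_T$.

The conditional law of $(X_T,U_T)$ given $X_{\partial T}$ is nonatomic. By Lemma 2.2, we can recode this pair invertibly, using $X_{\partial T}$, as a uniform variable $\theta_T\in\mathbb R/\mathbb Z$ independent of $X_{\partial T}$. By the Markov property, $\theta_T$ is independent of the family of all coordinates other than $X_T$ and $U_T$.

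Let $\Gamma_T$ rotate $\theta_T$ by multiples of $1/k$ and fix those other coordinates. It changes only $(X_T,U_T)$, by a rule that depends on $X_{\partial T}$, so (b) holds. If $Y$ and $Y'$ are apart, every coordinate is invariant under $\Gamma(Y)$ or under $\Gamma(Y')$. This gives the split property.

Expansion in Fourier series shows that, as $k\to\infty$, the operator $P_T$ converges strongly to integration over $\theta_T$. On functions of $X$, the limit is $\mathbb E[\,\cdot\,|X_{V\setminus T}]$. By (1), $P^Sf(X)\to\mathbb E[f|X_S]$ in $L^2$.

Fix a large $k$. Put $x_i=q_i(X_i)$, where the $q_i$ are taken from sequences of Borel maps with finite range converging pointwise to the identity. Then (a) holds, and dominated convergence gives (5). $\square$

## Appendix E. Proof of Lemma 4.5

The groups of a system need not generate a finite group. We will conjugate them until they do, treating one pair of blocks at a time. Two lemmas are needed.

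Let $G^+$ be the graph on $\mathcal T$ in which distinct blocks are adjacent when they are not separated. The first lemma is known (Cameron and Hell, 2006), and we include a proof for completeness.

**Lemma E.1.** *If $G$ is weakly chordal, so is $G^+$.*

*Proof.* Start from the singletons and add the blocks in order of size. Each new block is the union of two adjacent smaller blocks. It therefore suffices to prove the following: if $F$ is weakly chordal and $uv$ is an edge, then adding a vertex $z$ adjacent exactly to $u$, $v$ and their neighbors preserves weak chordality.

Suppose that $z,a,p_1,\dots,p_k,b$ is a hole, so $k\ge2$. No $p_j$ is equal or adjacent to $u$ or $v$, and hence $a,b\notin\{u,v\}$. Replace $a,z,b$ by a shortest path from $a$ to $b$ with interior in $\{u,v\}$. This gives a hole in $F$, a contradiction.

Now suppose that $z,a,p_1,\dots,p_k,b$ is a hole in the complement. For the rest of the proof, adjacency refers to the complement. There $u$ and $v$ are nonadjacent, and the neighbors of $z$ are their common neighbors. Thus $a$ and $b$ are adjacent to both $u$ and $v$, no $p_j$ is, and neither $u$ nor $v$ lies on the hole.

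Of two consecutive $p_j$, one is adjacent to $u$. Otherwise $u$ and a segment of the path $a,p_1,\dots,p_k,b$ would form a hole. The same holds for $v$. We may thus assume that $p_1$ is adjacent to $u$ but not $v$, and $p_2$ to $v$ but not $u$.

If $k\ge3$, then $u,p_1,p_2,v,b$ is a hole in the complement of $F$. If $k=2$, then $a,p_2,u,v,p_1,b$ is a hole in $F$ itself. Both are impossible. $\square$

**Lemma E.2.** *Let finite groups $\Delta_1,\Delta_2$ act by automorphisms on a probability space $\Omega$, and let the actions agree on a common subgroup $\Delta_0$. Let $\mathcal B_0$ be a $\sigma$-algebra of sets invariant under both groups, and let $\ell$ be a measurable function with finite range. Let the groups act trivially on $[0,1]$. Then $\Omega\times[0,1]$ has an automorphism $\alpha$ such that:*

1. *$\alpha$ fixes $\ell$ and every set in $\mathcal B_0$;*
2. *$\alpha$ commutes with $\Delta_0$;*
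3. *$\Delta_1$ and $\alpha\Delta_2\alpha^{-1}$ generate a finite group of automorphisms.*

*Proof.* For $s=0,1,2$, an *$s$-type* is an isomorphism class of transitive $\Delta_s$-sets labelled by values of $\ell$. There are finitely many types. On the factor space $\mathbf B$ of $\mathcal B_0$, define
$$w_s(\tau)=|\tau|^{-1}\,\mathbb P(\text{the $\Delta_s$-orbit has type }\tau\mid\mathcal B_0).$$
For $s=1,2$, let $n_s(\sigma,\tau)$ be the number of $\Delta_0$-orbits of type $\sigma$ in the $s$-type $\tau$. Then
$$\sum_\tau n_1(\sigma,\tau)\,w_1(\tau)=\sum_\tau n_2(\sigma,\tau)\,w_2(\tau)\qquad\text{for all }\sigma,\tag{10}$$
since both sides equal $w_0(\sigma)$.

The nonnegative solutions of (10) form a rational polyhedral cone, so they are generated by finitely many integer solutions $z^1,\dots,z^r$. Triangulating the cone, we can write $(w_1,w_2)=\sum_kc_kz^k$ with measurable functions $c_k\ge0$ on $\mathbf B$.

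Each $z^k$ specifies a finite labelled $\Delta_1$-set and a finite labelled $\Delta_2$-set. By (10), they are isomorphic as labelled $\Delta_0$-sets. Identify them with a single set $F_k$. Let
$$\Omega'=\mathbf B\times\Big(\bigsqcup_kF_k\Big)\times[0,1],$$
where each point of $F_k$ has conditional mass $c_k$ over $\mathbf B$. The total conditional mass is $\sum_\tau|\tau|w_1(\tau)=1$. On $\Omega'$, the two actions agree on $\Delta_0$ and generate a finite group, and their type densities are again $w_1$ and $w_2$.

For $s=1,2$, there is a $\Delta_s$-equivariant isomorphism $\beta_s:\Omega\times[0,1]\to\Omega'$ over $\mathbf B$ that preserves labels. To construct it, identify each orbit of type $\tau$ measurably with a fixed representative of $\tau$, in both spaces. The two spaces of orbits of type $\tau$ have the same conditional mass over $\mathbf B$. Their conditional measures are nonatomic because of the factor $[0,1]$, so Lemma 2.2 identifies them.

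The automorphism $\alpha=\beta_1^{-1}\beta_2$ has properties 1 and 2. Conjugation by $\beta_1$ carries $\Delta_1$ and $\alpha\Delta_2\alpha^{-1}$ to the two actions on $\Omega'$, which gives property 3. $\square$

We now prove Lemma 4.5 in five steps. Blocks are denoted by $u,v,w$. Connectedness and components of a set of blocks refer to $G^+$, unless stated otherwise.

**Step 1: The induction.** Let $H_0$ be the complement of $G^+$, so that its edges are the separated pairs of blocks. By Lemmas E.1 and 2.3, there are graphs $H_0\subset H_1\subset\dots\subset H_n$, with $H_n$ complete, in which each step joins a two-pair.

Call a pair of distinct blocks *open at time $t$* if it is not an edge of $H_t$. Open pairs are edges of $G^+$. Call a set of blocks *live at time $t$* if each of its components contains an open pair. We need the following observation.

(O) *At any time, the open pairs inside a connected set of blocks form a graph with at most one component that contains an edge.*

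This holds at time $0$. Suppose that it first fails when the two-pair $u,v$ of $H_t$ is joined. Then there are open pairs $uu'$ and $vv'$ that lie in different components afterwards. It follows that $u,v',u',v$ is an induced path with three edges in $H_t$. This contradicts the definition of a two-pair and proves (O).

For each $t$, we construct a system with the original profile and two further properties:

- (F$_t$) $\Gamma(Y)$ is finite for every clique $Y$ of $H_t$.
- (S$_t$) $\mathcal I(Y)\vee\mathcal I(Y')$ is the whole $\sigma$-algebra whenever $Y,Y'$ are apart and live at time $t$.

The given split system serves at $t=0$. Suppose that we have a system at time $t$, and let $u,v$ be the two-pair joined next.

**Step 2: The common neighbors.** Let $C$ be the common neighborhood of $u$ and $v$ in $H_t$. Since $C$ separates them, there is a partition $\mathcal T=A\sqcup B\sqcup C$ with $u\in A$, $v\in B$, and no edge of $H_t$ between $A$ and $B$.

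Let $Y$ be the union of the live components of $C$, and put $K=C\setminus Y$. The set $K$ contains no open pair, so $K\cup\{u\}$ and $K\cup\{v\}$ are cliques of $H_t$.

The set $Y$ is apart from $K$, and it is also apart from $\{u,v\}$. Otherwise, some live component of $C$ together with $u,v$ would be connected. In that set, the open pair $uv$ meets no other open pair, contrary to (O).

Let $Z$ be the component of $K\cup\{u,v\}$ that contains $u$ and $v$, and put $K'=K\setminus Z$. Then $Z,K',Y$ are pairwise apart, and $Z$ and $Y$ are live.

**Step 3: The conjugating map.** The groups $\Gamma(Y)$ and $\Gamma(Z)$ commute, and so do the projections onto their invariant functions. Hence $\mathcal I(Y)$ and $\mathcal I(Z)$ are conditionally independent given their intersection $\mathcal B$. By (S$_t$), they generate the whole $\sigma$-algebra. Thus
$$\Omega=\Omega_1\times_{\mathcal B}\Omega_2$$
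is the conditionally independent product of the factors $\Omega_1$ and $\Omega_2$ defined by $\mathcal I(Y)$ and $\mathcal I(Z)$, respectively. Every $\Gamma_w$ with $w\in C\cup\{u,v\}$ acts on both factors. The group $\Gamma(Y)$ acts trivially on $\Omega_1$, and $\Gamma(Z)$ acts trivially on $\Omega_2$.

Let $\mathcal B_0\subset\mathcal B$ consist of the sets invariant under the finite group $\Gamma(K')$. Numbering the points of each orbit measurably shows that $\mathcal B$ is generated by $\mathcal B_0$ and a finite partition. Let $\ell$ be a function on $\Omega_1$ with finite range that records this partition and all the $\mathcal I(Y)$-measurable $x_i$. Every other $x_i$ is $\mathcal I(Z)$-measurable by (a), since no site lies both in a block of $Y$ and in a block of $Z$.

Apply Lemma E.2 on $\Omega_1$ with
$$\Delta_0=\Gamma(K),\qquad\Delta_1=\Gamma(K\cup\{u\}),\qquad\Delta_2=\Gamma(K\cup\{v\}).$$
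These groups are finite by (F$_t$). The resulting automorphism of $\Omega_1\times[0,1]$ fixes every set in $\mathcal B$. It therefore extends, by the identity on $\Omega_2$, to an automorphism $\alpha$ of $\Omega\times[0,1]$. Checking on the two factors shows that $x\circ\alpha=x$ and that $\alpha$ commutes with $\Gamma(K)$ and $\Gamma(Y)$.

On $\Omega\times[0,1]$, define
$$\Gamma'_w=\Gamma_w\quad(w\in A\cup C),\qquad\Gamma'_w=\alpha\Gamma_w\alpha^{-1}\quad(w\in B\cup C).$$
The two definitions agree on $C$. Every clique of $H_t$ lies in $A\cup C$ or in $B\cup C$, so its groups are either all unchanged or all conjugated by $\alpha$. Separated pairs are such cliques, and so is the set of components of any $V\setminus S$. Since $\alpha$ fixes $x$, the new groups form a system with the same profile.

**Step 4: The two properties at time $t+1$.** Cliques of $H_t$ still generate finite groups. A new clique contains $u$ and $v$, so it lies in $Z\cup K'\cup Y_0$ for some clique $Y_0\subset Y$ of $H_t$. These three parts generate commuting groups, and the last two groups are finite. The group $\Gamma'(Z)$ acts trivially on $\Omega_2$ and, by Lemma E.2, through a finite group on $\Omega_1\times[0,1]$. So it is finite too, and (F$_{t+1}$) holds.

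Let $Y_1,Y_2$ be apart and live at time $t+1$. They are then live at time $t$. If their union lies in $A\cup C$ or in $B\cup C$, the required property follows from (S$_t$), after conjugation by $\alpha$ in the second case.

Otherwise, their union meets both $A$ and $B$. Every block of $A$ is adjacent in $G^+$ to every block of $B$. So all members of the union outside $C$ belong to the same set, say $Y_1$. Then $Y_2$ is a live subset of $C$, and hence $Y_2\subset Y$.

It follows that $Y_1\cup Z$ and $Y_2$ are apart and live at time $t$. By (S$_t$), the $\sigma$-algebras $\mathcal I(Y_1\cup Z)$ and $\mathcal I(Y_2)$ generate that of $\Omega$. The sets in $\mathcal I(Y_1\cup Z)\subset\mathcal I(Z)$ are fixed by $\alpha$, so they are invariant under $\Gamma'(Y_1)$. The group $\Gamma'(Y_2)=\Gamma(Y_2)$ fixes the sets in $\mathcal I(Y_2)$ and the new coordinate. This proves (S$_{t+1}$).

**Step 5: The finite system.** At time $n$, the group $\Gamma(\mathcal T)$ is finite. The functions $x\circ\gamma$, $\gamma\in\Gamma(\mathcal T)$, therefore generate a finite invariant partition. The quotient by this partition is a finite system with the same profile. $\square$
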